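# The Size of Network-Flow Characterizations of Random Utility: A Threshold at Four Goods

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Chang, Saito and Zhu (2026a, hereafter CSZ) show that the rationalizable choice probabilities of Kitamura and Stoye (2018, hereafter KS) are a linear image of the unit flows on a *multi-arc powerset digraph*. This extends Fiorini (2004) and underlies the consumption-budget algorithm of Chang, Saito and Zhu (2026b). With $J$ budgets, the digraph has up to $2^J$ nodes and $J3^{J-1}$ arcs. This note asks whether some other network, with some other linear map, can be smaller. The answer depends on the number of goods $K$ and has two parts:

1. **With four or more goods, the digraph is essentially optimal in the worst case.** For explicit budgets, every network with one patch label per arc needs $2^J$ nodes, exactly the number in CSZ (Theorem 1). Even if arbitrary linear maps are allowed, the worst-case number of arcs in CSZ is optimal up to a factor $2^{o(J)}$, uniformly over all $K\ge4$ (Theorem 2).

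2. **With two or three goods, the worst case can be improved exponentially.** With three goods and $J$ large, the digraph can always be pruned to $(2-\varepsilon)^J$ arcs, although exponential size remains necessary (Theorem 3). With two goods, a different network has $J^{O(\sqrt J)}$ arcs, which is optimal up to a logarithm in the exponent (Theorem 4).

The table gives worst-case numbers of arcs for large $J$.

| Number of goods | CSZ digraph | Smallest network |
|---|---|---|
| $K=2$ | $2^{J+o(J)}$ | between $2^{\Omega(\sqrt J)}$ and $2^{O(\sqrt J\log J)}$ |
| $K=3$ | $2^{J+o(J)}$ | between $2^{J/2}$ and $(2-\varepsilon)^J$ |
| $K\ge 4$ and $K=o(J)$ | $2^{J+o(J)}$ | $2^{J+o(J)}$ |
| $K\ge 4J/9$ | $3^{J+o(J)}$ | $3^{J+o(J)}$ |

The lower bounds concern uncapacitated unit flows, which is the form of the CSZ characterization. They are not lower bounds for arbitrary linear programs or algorithms.

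The closest earlier work is by Fiorini and Pashkovich (2015), who prove exponential lower bounds on such networks for matching and traveling salesman polytopes. Our lower bounds start from their normalization of a network. We know of no earlier lower bound on networks in the KS setting. Familiar thresholds in revealed preference lie between two and three goods (Rose, 1958; Boodaghians and Vetta, 2015). Our results exhibit a further one between three and four.

Section 2 reviews the setup. Section 3 treats four or more goods, and Section 4 treats two and three goods. The proofs are collected in Section 5.

## 2 Review of the Setup in CSZ

### 2.1 Patches and Rational Types

Write $[J]=\{1,\dots,J\}$. The budgets are $\mathcal B_j=\{y\in\mathbb R^K_+:p_j^\top y=1\}$ for $j\in[J]$, with distinct, strictly positive price vectors. As in CSZ, we discard bundles that lie on two budgets. Two remaining bundles on $\mathcal B_j$ belong to the same *patch* if they lie below the same budgets. A patch $x$ on $\mathcal B_j$ is therefore identified by the set
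$$D(x)=\{k\in[J]: p_k^\top y<1\},\qquad y\in x .$$
Counting the cells of a hyperplane arrangement shows that each budget has at most $J^{K-1}$ patches.

A *choice type* selects one patch $x_j$ on each budget, and we write $D_j=D(x_j)$. The type is *rational* if the digraph with arcs $k\to j$ for $k\in D_j$ is acyclic. We identify types with 0/1 vectors indexed by patches. The polytope $\mathcal P^{\mathrm{KS}}$ is the convex hull of the rational types.

Patches $x\subseteq\mathcal B_j$ and $x'\subseteq\mathcal B_k$ *conflict* if $k\in D(x)$ and $j\in D(x')$. With two goods, a selection of patches from any set of budgets is acyclic if and only if no two of them conflict (Rose, 1958; see also Boodaghians and Vetta, 2015, Lemma 3.1).

### 2.2 Network Representations

**Definition 1 (Network representation).** A *network* is a finite acyclic digraph, possibly with parallel arcs, with a source and a sink such that every node and arc lies on a source–sink path. A *representation* is a network together with a linear map $L$ that sends its unit-flow polytope onto $\mathcal P^{\mathrm{KS}}$. The representation is *labeled* if each arc carries one patch and $L$ adds up the flow on the arcs carrying each patch.

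The nodes of the CSZ digraph are subsets of $[J]$. For each $j\notin S$ and each patch $x$ on $\mathcal B_j$ with $D(x)\subseteq S$, there is an arc from $S$ to $S\cup\{j\}$ carrying $x$. Nodes not reachable from $\varnothing$ are dropped. Theorem 2 of CSZ says that this is a labeled representation.

**Definition 2 (Worst-case sizes).** Over all families of $J$ budgets with $K$ goods, let $A_K(J)$ be the maximum number of arcs in the CSZ digraph. Let $N_K(J)$ be the maximum, over the same families, of the least number of arcs in a representation.

Thus $N_K(J)\le A_K(J)\le\min\{J^K2^{J-1},\,J3^{J-1}\}$.

## 3 Four or More Goods and the Optimality of the Digraph

### 3.1 Preliminary Discussion

One family of budgets gives all our lower bounds for $K\ge3$.

**Definition 3 (Polynomial budgets).** Let $K\ge2$ and $M=(J+2)^K$. Budget $j$ has prices $(1,j,\dots,j^{K-1})$ and income $M(1+j+\dots+j^{K-1})-j^K$. The vector $p_j$ is obtained by dividing prices by income.

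Let $q(\tau)=\tau^K+\sum_{i<K}c_i\tau^i$ have all its roots in $[0,J+1]$. Then $|c_i|<M$, so $(M+c_0,\dots,M+c_{K-1})$ is a positive bundle. On budget $k$, its cost minus income equals $q(k)$. Hence, if $j$ is the only root of $q$ in $[J]$, the bundle lies in a patch $x$ on $\mathcal B_j$ with
$$D(x)=\{k\in[J]:q(k)<0\}.\tag{1}$$

A *run* of a set of integers is a maximal subset of consecutive integers. If $D\subseteq[J]\setminus\{j\}$ has runs $[a_1,b_1],\dots,[a_r,b_r]$ and $2r+2\le K$, we can take
$$q(\tau)=\tau^{K-2r-2}(\tau-j)^2\prod_{i=1}^r\left(\tau-a_i+\tfrac12\right)\left(\tau-b_i-\tfrac12\right).$$
This gives the following property of polynomial budgets.

> **(P)** Every $D\subseteq[J]\setminus\{j\}$ with at most $\lfloor K/2\rfloor-1$ runs equals $D(x)$ for some patch $x$ on $\mathcal B_j$.

The case $D=\varnothing$ shows that $A_K(J)\ge J2^{J-1}$ for every $K\ge2$. With four goods, all singletons are available too. Every ordering of the budgets then has a rational type in which each choice lies below only the preceding budget.

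For example, let $J=3$. The ordering $(1,2,3)$ gives $(D_1,D_2,D_3)=(\varnothing,\{1\},\{2\})$, and the ordering $(2,1,3)$ gives $(\{2\},\varnothing,\{1\})$. Suppose that their paths in a labeled representation meet after recording only the patch on $\mathcal B_1$. Following the second path to that node and the first path afterwards yields $D_1=\{2\}$ and $D_2=\{1\}$, which is not rational. The network must therefore keep these paths apart. The proofs extend this observation to networks that record budgets in any order and use any linear map.

### 3.2 The Lower-Bound Theorems

**Theorem 1.** *Let $K\ge4$ and $J\ge3$, and consider the polynomial budgets.*

1. *Every representation has at least $J(2^{J-1}-2)$ arcs.*
2. *Every labeled representation has at least $2^J$ nodes and at least $J2^{J-1}$ pairs of adjacent nodes. The CSZ digraph attains both numbers.*

For fixed $K\ge4$, this determines $N_K(J)$ up to a polynomial factor. When $K$ grows in proportion to $J$, the parallel arcs of CSZ contribute a further exponential factor. The next theorem shows that this factor is also necessary.

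Let $\Phi(J,r)$ be the number of pairs of sets $D\subseteq X\subseteq[J]$ such that $D$ has at most $r$ runs.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K\ge4$ and $J\ge3$,*
$$e^{-CJ^{2/3}\log J}\,\Phi(J,\lfloor K/2\rfloor)\le N_K(J)\le A_K(J)\le 2J(J+1)^2\,\Phi(J,\lfloor K/2\rfloor).$$
*In particular, for $K\ge 4$, both $N_K(J)$ and $A_K(J)$ equal $2^{J+o(J)}$ if $K=o(J)$, and both equal $3^{J+o(J)}$ if $K\ge4J/9$.*

**Remark 1.** The types used for Theorem 1 lie on the face where all $|D_j|\le1$, which is a spanning-arborescence polytope. Jerrum and Snir (1982) prove a lower bound with base $4/3$ for arborescences in the model of monotone circuits.

## 4 Smaller Networks for Two and Three Goods

### 4.1 Three Goods

A patch on $\mathcal B_j$ with $D(x)=\{k\}$ corresponds to a half-space containing $p_j$, $p_k$ and no other price vector. In four dimensions, every two vertices of a polytope can be adjacent, and all these half-spaces can exist at once. In three dimensions, the graph of a polytope is planar. We use planarity to discard all but an exponentially small fraction of the powerset.

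**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that the following hold for all sufficiently large $J$.*

1. *For every family of $J$ budgets with three goods, some subgraph of the CSZ digraph with at most $(2-\varepsilon)^J$ arcs is a labeled representation.*
2. *For the polynomial budgets with three goods, every representation has at least $2^{J/2}$ arcs.*

**Remark 2.** The $\varepsilon$ from our proof is very small, so part 1 is not a practical pruning rule. We do not determine the optimal base for three goods.

### 4.2 Two Goods

With two goods, each rational type induces a triangulation of the price vectors. A small separator of this triangulation splits the budgets into groups that can be treated independently. Our network branches over all possible separators, following a technique from geometric algorithms (see Marx and Pilipczuk, 2015).

**Theorem 4.** *Let $K=2$ and $J\ge2$.*

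1. *Every family of $J$ budgets has a labeled representation with $J^{O(\sqrt J)}$ arcs.*
2. *For some family of $J$ budgets, every representation has at least $(9/8)^{m/2}$ arcs, where $m=\lfloor\sqrt{J/2}\rfloor$.*

**Remark 3.** With two goods, $\mathcal P^{\mathrm{KS}}$ is described by polynomially many inequalities (Hoderlein and Stoye, 2015). By part 2, networks cannot always match this size.

## 5 Proofs

We begin with two lemmas on arbitrary representations. A rational type is a vertex of $\mathcal P^{\mathrm{KS}}$, so it is the image of a source–sink path. Fix one such path for each rational type, and say that the type *uses* its nodes and arcs.

Say that $j$ *leads* a set $Q\subseteq[J]$ under a rational type if $j$ is the only member of $Q$ with $D_j\cap Q=\varnothing$. For instance, if $j\in D_k$, then $j$ leads $\{j,k\}$.

**Lemma 1.** *In any representation, one can attach a set $S(z)\subseteq[J]$ to each node $z$ so that $S$ is empty at the source, equals $[J]$ at the sink, weakly increases along arcs, and has the following properties.*

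*(i) All types using an arc $z\to z'$ select the same patch on each budget in $S(z')\setminus S(z)$.*

*(ii) Suppose that two types use the node $z$, and that $j$ leads $Q$ under one while $j'\ne j$ leads $Q$ under the other. Then $j\in S(z)$ if and only if $j'\in S(z)$.*

*(iii) If the types in (ii) use the same arc $z\to z'$, then either $j,j'\in S(z)$ or $j,j'\notin S(z')$.*

*In a labeled representation, $|S|$ increases by exactly one along each arc.*

*Proof.* The first two paragraphs follow Fiorini and Pashkovich (2015, Lemmas 2 and 4). Regard $L$ as assigning a vector to each arc. We may assume that these vectors are nonnegative, as they already are in a labeled representation. Otherwise, let $d(z)$ be the coordinatewise minimum of the images of the paths from the source to $z$, except that $d=0$ at the sink. Add $d(z)-d(z')$ to the vector of each arc $z\to z'$. The images of source–sink paths are unchanged. The new vectors are nonnegative by the definition of $d$ or, for arcs into the sink, because $\mathcal P^{\mathrm{KS}}$ is nonnegative.

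Let $\mu_j(z)$ be the total weight on the patches of $\mathcal B_j$ along a path from the source to $z$. It does not depend on the path, because any fixed continuation to the sink brings the total to one. Put $S(z)=\{j:\mu_j(z)>0\}$. Along the path of a type, nonnegativity forces all weight on $\mathcal B_j$ onto the selected patch. This gives (i), the monotonicity and endpoint conditions, and the statement about labeled representations.

For (ii), let $f(\rho)$ be the sum of the coordinates $\rho_x$ over patches $x$ on budgets in $Q$ with $D(x)\cap Q=\varnothing$. Acyclicity gives $f\ge1$ on $\mathcal P^{\mathrm{KS}}$; these valid inequalities appear in Koida and Shirai (2024). Follow the first type's path to $z$ and the second type's path from there. The image of this path has $f=\mu_j(z)+1-\mu_{j'}(z)$, so $\mu_j(z)\ge\mu_{j'}(z)$. By symmetry, the two are equal.

For (iii), the two types select different patches on $\mathcal B_j$, since $D_j\cap Q$ is empty under only one of them. By (i), either $j\in S(z)$ or $j\notin S(z')$. Apply (ii) at $z$ or at $z'$, respectively. ∎

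Call a type a *chain* with ordering $(j_1,\dots,j_J)$ if $D_{j_1}=\varnothing$ and
$$j_{i-1}\in D_{j_i}\subseteq\{j_1,\dots,j_{i-1}\}\qquad\text{for } i\ge2.$$
Chains are rational. Suppose that the orderings of two chains first differ at some position, with entries $j$ and $j'$ there. The set $Q$ of budgets from that position onward is the same in both. It is led by $j$ under one chain and by $j'$ under the other. Moreover, the two orderings rank $j$ and $j'$ in opposite ways.

**Lemma 2.** *Let $F\subseteq[J]$ have $n\ge3$ elements. Suppose that there are $n!$ chains whose orderings arrange $F$ in all possible ways and keep every other budget in a fixed position. Then every representation has at least $n(2^{n-1}-2)$ arcs.*

*Proof.* For an arc $e:z\to z'$, put $s_e=|F\cap S(z)|$ and $t_e=|F\setminus S(z')|$. By Lemma 1(iii), two of these chains that use $e$ differ in their ordering of $F\cap S(z)$ or in their ordering of $F\setminus S(z')$. Hence at most $s_e!\,t_e!$ of them use $e$.

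Say that $e$ *covers* $i\in\{1,\dots,n-2\}$ if $s_e\le i\le n-1-t_e$. Every source–sink path has an arc covering $i$, so $\sum_{e\text{ covers }i}s_e!\,t_e!\ge n!$. Dividing by $i!\,(n-1-i)!$ and summing over $i$ gives
$$\sum_e\ \sum_{i\text{ covered by }e}\frac{s_e!\,t_e!}{i!\,(n-1-i)!}\ \ge\ \sum_{i=1}^{n-2}n\binom{n-1}{i}=n(2^{n-1}-2).$$
Suppose that $e$ covers the $k$ values $i_0,\dots,i_1$. Since $i_0\ge1$ and $n-1-i_1\ge1$, each of them satisfies
$$i!\ge2^{i-i_0}s_e!\quad\text{and}\quad(n-1-i)!\ge2^{i_1-i}t_e!.$$
The inner sum is therefore at most $k2^{1-k}\le1$. ∎

### 5.1 Proof of Theorem 1

By (P), every ordering has a chain with $D_{j_i}=\{j_{i-1}\}$ for $i\ge2$. Part 1 is Lemma 2 with $F=[J]$.

Now consider a labeled representation. Each source–sink path has one node with $|S(z)|=s$ for every $s=0,\dots,J$. By Lemma 1(ii), one of our chains that uses $z$ is determined by its orderings of $S(z)$ and of the complement. At most $s!\,(J-s)!$ of the $J!$ chains therefore use $z$, and there are at least $\binom Js$ nodes with $|S(z)|=s$.

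For adjacent nodes $z,z'$ with $|S(z)|=s$, apply Lemma 1(ii) at both. Since $S(z')\setminus S(z)$ is a singleton, at most $s!\,(J-1-s)!$ chains use both nodes. So there are at least $J\binom{J-1}{s}$ such pairs.

Summing over $s$ gives the two bounds. The CSZ digraph cannot exceed either number, so it attains both. ∎

### 5.2 Proof of Theorem 2

Deleting the last run of $D$, or deleting the element $n$, gives
$$\Phi(n,r+1)\le(n+1)^2\,\Phi(n,r),\qquad \Phi(n,r)\le3\,\Phi(n-1,r).\tag{2}$$
Also, $\Phi(n,0)=2^n$.

**Upper bound.** We count arcs through the faces of subfamilies, in the manner of Clarkson and Shor (1989). Take any budgets. Let $\mathcal D$ consist of the sets $D$ for which some $y\in\mathbb R^K$ has $p_k^\top y<1$ on $D$ and $p_k^\top y>1$ off $D$. Scaling up a bundle slightly shows that each $D(x)$ belongs to $\mathcal D$. The CSZ digraph thus has at most $J$ arcs for each pair $D\subseteq X\subseteq[J]$ with $D\in\mathcal D$.

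Fix $X$. A family *shatters* $V$ if every subset of $V$ is the intersection of $V$ with a member of the family. Every finite family shatters at least as many sets as it has members (Pajor, 1985). Suppose that $\{D\in\mathcal D:D\subseteq X\}$ shatters $V$, so that $V\subseteq X$. Map the convex set $\{y:p_k^\top y>1\text{ for all }k\notin X\}$ into $\mathbb R^V$ by $y\mapsto(p_k^\top y-1)_{k\in V}$. The image is convex and meets every open orthant, so it contains the origin.

It follows that $V$ indexes the points on a face of $\operatorname{conv}\{p_k:k\in Y\}$, where $Y=V\cup([J]\setminus X)$. Here we count the empty face and the polytope itself. Since $(Y,V)$ determines $X$, the number of pairs $(X,D)$ is at most the total number of faces of these polytopes over all $Y\subseteq[J]$.

By the upper bound theorem (McMullen, 1970), the convex hull of $|Y|$ points in $\mathbb R^K$ has no more faces than the cyclic polytope $\operatorname{conv}\{(k,\dots,k^K):k\in Y\}$. It remains to count pairs $(Y,V)$ in which $V$ indexes a face of this cyclic polytope.

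There are $2^J$ pairs with $V=Y$. For any other pair, some nonzero polynomial of degree at most $K$ vanishes on $V$ and is positive on $Y\setminus V$. Put $X=[J]\setminus(Y\setminus V)$, and let $v_i$ be the number of elements of $V$ in the $i$th run of $X$. All but at most two runs lie between two points where the polynomial is positive. Between such points it has an even number of roots, counted with multiplicity. Hence
$$\sum_i\lceil v_i/2\rceil\le\lfloor K/2\rfloor+1.$$

Let $D$ consist of those $k\in X$ for which an odd number of elements of $V$ in the same run are at most $k$. Then $D$ has at most $\sum_i\lceil v_i/2\rceil$ runs, and $(X,D)$ determines $(Y,V)$. Therefore
$$A_K(J)\le J\left(2^J+\Phi(J,\lfloor K/2\rfloor+1)\right),$$
and (2) gives the stated bound.

**Lower bound.** Use the polynomial budgets. By adjusting $C$, we may assume that $J$ is large. Put
$$h=\lceil J^{1/3}\rceil,\qquad n=J-\binom h2,\qquad g=2\lceil n/h\rceil,\qquad r=\lfloor K/2\rfloor-1-g.$$
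Both $g$ and $J-n$ are $O(J^{2/3})$. If $r<0$, then (2) gives $\Phi(J,\lfloor K/2\rfloor)\le(J+1)^{2g}2^J$, and Theorem 1 suffices. Assume $r\ge0$.

Partition $[n]$ into $h$ blocks of size at most $g/2$. Identify the budgets in $W=\{n+1,\dots,J\}$ with the unordered pairs of distinct blocks. Let $Z_w$ be the union of the two blocks of $w$. For each pair $(X,D)$ counted by $\Phi(n,r)$, define a type by
$$D_j=\varnothing\ \ (j\in X),\qquad D_w=D\cup(X\cap Z_w)\ \ (w\in W),\qquad D_j=W\ \ (j\in[n]\setminus X).$$
These patches exist by (P). The type is rational, as one sees by ranking $X$ first, then $W$, then the rest.

Assign $(X,D)$ to the first arc $z\to z'$ on its path such that the sets $Z_w$ with $w\in W\cap S(z')$ cover $[n]$. Some block belongs to no pair in $W\cap S(z)$, so every pair containing that block lies outside $S(z)$. Thus the sets $Z_w$ with $w\in W\setminus S(z)$ also cover $[n]$.

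Suppose that $(X,D)$ and $(X',D')$ are assigned to the same arc and that $j\in X\setminus X'$. By Lemma 1(i), either $j\in S(z)$ or $j\notin S(z')$. Choose $w$ with $j\in Z_w$, taking $w\notin S(z)$ in the first case and $w\in S(z')$ in the second. Then $j$ leads $\{j,w\}$ under the first type, and $w$ leads it under the second. This contradicts Lemma 1(iii). By symmetry, $X=X'$.

The set $S(z')\setminus S(z)$ contains some $w\in W$. By Lemma 1(i), $D$ and $D'$ agree outside $Z_w$. Each arc therefore receives at most $2^g$ pairs. By (2),
$$N_K(J)\ge2^{-g}\Phi(n,r)\ge2^{-g}\,3^{-(J-n)}(J+1)^{-2(g+1)}\,\Phi(J,\lfloor K/2\rfloor).$$

**The two special cases.** A set is determined by the boundaries of its runs, so
$$2^J\le\Phi(J,\lfloor K/2\rfloor)\le2^J\sum_{i\le K}\binom{J+1}{i}.$$
This settles the case $K=o(J)$.

Now choose one of the $3^J$ pairs $D\subseteq X\subseteq[J]$ uniformly. Elements belong to $D$ independently with probability $1/3$, so the expected number of runs is $\nu=(2J+1)/9$. By Markov's inequality, there are at most $\nu+1$ runs with probability at least $1/J$. If $K\ge4J/9$, then $\nu+1\le\lfloor K/2\rfloor+2$. Hence (2) gives
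$$\frac{3^J}{J(J+1)^4}\le\Phi(J,\lfloor K/2\rfloor)\le3^J.\qquad∎$$

### 5.3 Proof of Theorem 3

We first prove part 2. Let $F$ consist of the last $n=\lceil J/2\rceil$ budgets. For an ordering $(v_1,\dots,v_n)$ of $F$, order all budgets as $(v_1,1,v_2,2,\dots)$. Apply (1) to the polynomials
$$\left(\tau-i+\tfrac12\right)(\tau-v_i)^2\qquad\text{and}\qquad(\tau-i)\left((\tau-v_i)^2-\tfrac14\right),$$
for $i\le n$ and $i\le J-n$, respectively. They give patches with
$$D_{v_i}=\{1,\dots,i-1\},\qquad D_i=\{1,\dots,i-1\}\cup\{v_i\}.$$
These patches form a chain. Lemma 2 gives at least $n(2^{n-1}-2)$ arcs, which exceeds $2^{J/2}$ for large $J$.

For part 1, we show that a set midway along a type's path either belongs to a small family or can be bypassed. Trimming a powerset by forbidden local patterns is an idea of Björklund et al. (2012). Cygan et al. (2014) use a related distinction between large matchings and large antichains in scheduling.

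A *cap* is a set $\{k\in[J]:p_k\in H\}$, where $H\subset\mathbb R^3$ is a closed half-space. Put $\gamma=2^{-16}$. Call $S\subseteq[J]$ *linked* if both of the following hold:

- Every element of $S$ lies in a cap contained in $S$.
- There are a set $S'\subseteq S$ with $|S\setminus S'|\le\gamma J$ and an at most two-to-one map $\phi:S'\to S$ such that, for each $v\in S'$, the elements $v$ and $\phi(v)$ are distinct and lie in a common cap contained in $S$.

**Lemma 3.** *There are at most $2^{J+1}e^{-\lfloor\gamma J\rfloor/1024}$ linked sets.*

*Proof.* We inspect an unknown set $S$ in $\ell=\lfloor\gamma J\rfloor$ rounds. At the start of a round, let $U$ be the set of uninspected budgets. Let $Y$ consist of $U$ and the budgets already found to lie outside $S$. Choose $v\in U$ and a set of *guards* in $Y\setminus\{v\}$ as follows.

- **Case A.** Some $v\in U$ has $p_v\in\operatorname{conv}\{p_k:k\in Y\setminus\{v\}\}$. By a fixed rule, take such a $v$ and at most four guards whose price vectors have $p_v$ in their convex hull. These exist by Carathéodory's theorem.
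- **Case B.** Otherwise, every member of $U$ gives a vertex of $\operatorname{conv}\{p_k:k\in Y\}$. The graph of this polytope is planar, so its subgraph on $U$ has average degree below six. At least $|U|/7$ members of $U$ thus have at most six neighbors in $U$. Choose $v$ uniformly among them, and take all its neighbors in the polytope as guards.

Inspect $v$ and its uninspected guards, at most seven budgets in all. The round is a *hit* if $v\in S$ and no guard belongs to $S$.

If $S$ is uniformly random, each round is a hit with conditional probability at least $2^{-7}$. By the Chernoff bound, the probability of at most $2^{-8}\ell$ hits is at most $e^{-\ell/1024}$.

Now fix a linked set $S$. Case A gives no hit, because a cap containing $v$ contains a guard. In Case B, suppose that $v\in S'$ and $\phi(v)\in U$. The vertices of a polytope that lie in a closed half-space induce a connected subgraph. The common cap of $v$ and $\phi(v)$ therefore contains a neighbor of $v$, and there is no hit.

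A hit thus requires that $v\in S\setminus S'$ or that $\phi(v)$ has already been inspected. At most $\gamma J+14\ell\le15\gamma J$ budgets qualify. Since $v$ is drawn from at least $(J-7\ell)/7\ge J/8$ budgets, each round is a hit with probability at most $120\gamma<2^{-9}$. By Markov's inequality, a linked set gives at most $2^{-8}\ell$ hits with probability at least $1/2$. Comparing this with the bound for uniform $S$ proves the lemma. ∎

Choose a constant $\lambda\in(0,\gamma/2)$ so small that $\sum_{i\le2\lambda J}\binom Ji\le e^{\gamma J/2048}$ for all $J$. Put $d=\lfloor\lambda J\rfloor$, and take $J$ large enough that $d\ge1$. For an interval $T\subseteq[J]$, define
$$b_T(S)=|S\cap T|-|T|/2.$$
Call $S$ *lopsided* if $|b_T(S)|\ge d/4$ for some interval $T$. By Hoeffding's inequality, at most $2J^2e^{-d^2/(8J)}2^J$ sets are lopsided.

Keep a node of the CSZ digraph if it is lopsided or arises from a linked set by deleting at most $2d$ elements. By Lemma 3, the number of nodes kept is an exponentially small fraction of $2^J$. Each has at most $J^3$ outgoing arcs. The induced subgraph therefore has at most $(2-\varepsilon)^J$ arcs for some absolute $\varepsilon>0$ and all large $J$.

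All source–sink paths of this subgraph give rational types. It remains to show that every rational type retains a path.

Fix a rational type. Call $S$ *closed* if $D_j\subseteq S$ for all $j\in S$. By acyclicity, each closed set lies on a CSZ path for this type. Take a closed set $S^*$ of size $\lfloor J/2\rfloor+d$. Call $v\in S^*$ *free* if $v\notin D_w$ for all $w\in S^*$.

*Suppose that fewer than $2d$ elements are free.* For each $w\in S^*$, the set $D_w\cup\{w\}$ is a cap contained in $S^*$. Assign each nonfree $v$ to one $w\in S^*$ with $v\in D_w$. If $v_1,\dots,v_k$ are assigned to $w$, put $\phi(v_i)=v_{i+1}$ for $i<k$ and $\phi(v_k)=w$. This map is at most two-to-one, so $S^*$ is linked.

Consider a path for the type through $S^*$. Its nodes of sizes between $|S^*|-2d$ and $|S^*|$ are kept because $S^*$ is linked. Its other nodes are lopsided, with $T=[J]$.

*Suppose instead that there is a set $E$ of $2d$ free elements.* Every set between $S_0=S^*\setminus E$ and $S^*$ is closed. Split $[J]$ into intervals $T$ and $T'$ that each contain $d$ elements of $E$, named so that $b_{T'}(S_0)\le b_T(S_0)$. These two numbers sum to $-d$ or $-d-\frac12$. The closed set $S_1=S_0\cup(E\cap T)$ therefore satisfies
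$$b_{T'}(S_1)\le-\frac d2,\qquad b_T(S_1)\ge\frac d2-\frac14\ge\frac d4.$$
Every subset and every superset of $S_1$ is lopsided. Hence any path for the type through $S_1$ is retained.

Finally, discard the nodes and arcs that lie on no source–sink path. ∎

### 5.4 Proof of Theorem 4

**Upper bound.** Fix a bundle $y_x$ in each patch $x$. For $x\subseteq\mathcal B_j$ and $k\ne j$, the number $(p_k-p_j)^\top y_x$ is negative if $k\in D(x)$ and positive otherwise. The geometric arguments below use only these signs. We may therefore perturb the points $p_k$, keeping the vectors $y_x$, so that no three points are collinear.

Let $X\subseteq[J]$ have $n\ge3$ elements. A *certificate* for $X$ consists of:

- a set $X_0\subseteq X$ with $|X_0|\le3\sqrt n$, and pairwise nonconflicting patches, one on each budget in $X_0$;
- at most $9\sqrt n$ *walls* $(u,v,H)$. Here $u,v\in X_0$ are distinct, and $H$ is either empty or a closed half-plane bounded by a line through two price vectors. The set $H$ must be disjoint from the open segment $p_up_v$.

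There are $J^{O(\sqrt n)}$ certificates. A patch $x$ on a budget $j\in X\setminus X_0$ *respects* the certificate if it conflicts with no patch chosen on $X_0$, and $u,v\notin D(x)$ for every wall $(u,v,H)$ with $p_j\notin H$.

Join $i,j\in X\setminus X_0$ if the segment $p_ip_j$ meets the segment of no wall. Call the components of this graph *pieces*. The certificate is *balanced* if each piece has at most $2n/3$ elements.

**Lemma 4.** *(a) Patches in different pieces that respect the certificate do not conflict.*

*(b) Every conflict-free selection of patches on $X$ agrees with some balanced certificate on $X_0$ and respects it on $X\setminus X_0$.*

*Proof.* (a) Let the patches lie on budgets $i$ and $j$. The segment $p_ip_j$ crosses the segment of some wall $(u,v,H)$ at a point $\zeta$ interior to both. Since $\zeta\notin H$ and $H$ is convex, we may assume that $p_j\notin H$. Let $x$ be the patch on $\mathcal B_j$. The affine function $p\mapsto(p-p_j)^\top y_x$ is positive at $p_u$ and $p_v$. It is therefore positive at $\zeta$, and hence at $p_i$. Thus $i\notin D(x)$.

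(b) The selection is acyclic by Rose's theorem. Number $X$ as $1,\dots,n$ so that $k\notin D_j$ whenever $k<j$. For $t\ge 2$, the point $p_t$ then lies outside $C_{t-1}=\operatorname{conv}\{p_1,\dots,p_{t-1}\}$.

Triangulate the points incrementally. Start with the edge $p_1p_2$ and attach $H=\varnothing$ to it. At step $t\ge3$, join $p_t$ to the endpoints of every side of $C_{t-1}$ visible from $p_t$. For each new edge $p_up_t$, choose a visible side at $p_u$. Attach to the edge the closed half-plane $H$ bounded by the line of that side that contains $C_{t-1}$ but not $p_t$.

Each $H$ is disjoint from its open edge. Moreover, if $j\notin\{u,t\}$ and $p_j\notin H$, then $j>t>u$, so $u,t\notin D_j$. The same holds for the first edge.

The triangulation is a planar graph. By Lipton and Tarjan (1979), there is a partition $X=X_0\cup X_1\cup X_2$ with $|X_0|\le\sqrt{8n}$, with $|X_1|,|X_2|\le2n/3$, and with no edge between $X_1$ and $X_2$. Take the selected patches on $X_0$. As walls, take the at most $3|X_0|$ edges within $X_0$, with their attached sets $H$. The selection respects this certificate.

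Let $i\in X_1$ and $j\in X_2$. The segment $p_ip_j$ passes through a sequence of triangles, the first having vertex $i$ and the last having vertex $j$. Consider the last of these triangles that has a vertex in $X_1$. It has no vertex in $X_2$, so it has a successor, and the successor has no vertex in $X_1$. Their common edge is therefore a wall crossed by $p_ip_j$. Hence every piece lies within $X_1$ or within $X_2$. ∎

Suppose that each budget in $X$ has a list of allowed patches. We construct a network whose paths carry exactly the conflict-free selections from these lists, provided that one exists. For $n\le2$, use a separate path for each selection.

For $n\ge3$, consider each balanced certificate whose patches are allowed. Restrict the other lists to the patches that respect it, and skip the certificate if some piece then has no conflict-free selection. Otherwise, connect in series one arc for each patch on $X_0$ and the recursively constructed networks of the pieces. Then connect the networks of all these certificates in parallel. By Lemma 4, the paths carry exactly the required selections.

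Let $R(n)$ be the largest number of arcs produced for a set of at most $n$ budgets. Then $R(2)\le2J^2$ and
$$R(n)\le J^{O(\sqrt n)}\left(n+nR(\lfloor2n/3\rfloor)\right).$$
Summing the geometric series in the exponent gives $R(J)=J^{O(\sqrt J)}$. Take $X=[J]$ with all patches allowed. By Rose's theorem, the result is a labeled representation.

**Lower bound.** We may assume that $J=2m^2$. Any further budgets can be nested far above the others, where each has one patch and lies on no cycle.

For $a,b\in[m]$, introduce budgets $u_{ab}$ and $v_{ab}$ with parameters
$$(s,c)=(2a+2b,\ 2a-2b)\quad\text{and}\quad(s,c)=(2a+2b+1,\ 2a-2b),$$
respectively. A budget with parameters $(s,c)$ has prices $(1,s)$ and income $M(1+s)+c-s^2$, where $M$ is large enough to make all incomes and the following bundles positive. On this budget, consider
$$y=(M+s^2-\theta s+c,\ M+\theta-2s),\qquad\theta=e+\frac1{4m}.$$
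The *passive* bundle has $e=0$. The *active* bundle has $e=-4$ on a $u$-budget and $e=4$ on a $v$-budget.

On the budget with parameters $(s+\Delta,c+\delta)$, the cost of $y$ minus income is $\Delta^2+\theta\Delta-\delta$. Since $|\Delta|<4m$, this vanishes only for $\Delta=\delta=0$. Each of these bundles thus lies in a patch.

Consider two such bundles on different budgets, with values $e$ and $e'$, ordered so that $\Delta\ge0$. Since $\Delta$ and $\delta$ are integers, they conflict exactly when
$$\Delta(e+\Delta)<\delta\le\Delta(e'-\Delta).$$
This requires $\Delta>0$ and $e'-e>2\Delta$. Budgets with the same letter have even $\Delta$ and $e'-e\le4$, so they give no conflict. If the first is a $v$-budget and the second a $u$-budget, then $e'-e\le0$, and again there is no conflict.

The remaining pairs have the form $u_{ab},v_{a+\alpha,b+\beta}$, with $\Delta=2(\alpha+\beta)+1\in\{1,3\}$ and $\delta=2(\alpha-\beta)$.

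- If $\Delta=1$, the condition is $e+1<4\alpha\le e'-1$. It holds exactly when both bundles are active and $\alpha=\beta=0$.
- If $\Delta=3$, both bundles must be active, and the condition is $-3<4\alpha-2\le3$. It holds exactly when $(\alpha,\beta)$ is $(0,1)$ or $(1,0)$.

Let $G$ be the graph joining $u_{ab}$ to $v_{ab}$, $v_{a+1,b}$ and $v_{a,b+1}$, whenever these exist. By Rose's theorem, each independent set of $G$ gives a rational type, which is active on that set and passive elsewhere. We count these types by a standard argument for read-once branching programs (see Razgon, 2016).

In any representation, each type uses an arc $z\to z'$ with $|S(z)|<m^2\le|S(z')|$. Fix such an arc and a set $S$ of size $m^2$ with $S(z)\subseteq S\subseteq S(z')$.

The rows of $G$ (fixed $b$) are $m$ disjoint paths of $2m$ vertices each, and so are the columns (fixed $a$). If one row lies inside $S$ and another lies outside, then $S$ splits every column. Otherwise, the unsplit rows all lie on one side, so $S$ splits at least $m/2$ rows. In either case, at least $m/2$ vertex-disjoint edges of $G$ join $S$ to its complement.

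Let $\{j,k\}$ be one of these edges. If $j$ is active, then $k$ leads $\{j,k\}$. If $k$ is active, then $j$ leads it. By Lemma 1(iii), these cases cannot both occur among our types that use the arc. Hence the independent sets whose types use the arc all avoid one fixed set of at least $m/2$ vertices.

In a graph of maximum degree three, a uniformly random independent set contains any given vertex with probability at least $1/9$. Indeed, adding that vertex and deleting its neighbors is an at most eight-to-one map from the independent sets that omit it to those that contain it. The bound persists after conditioning on the absence of other vertices, which amounts to deleting them. The arc therefore serves at most a fraction $(8/9)^{m/2}$ of the independent sets, and there are at least $(9/8)^{m/2}$ arcs. ∎

## References

Björklund, A., T. Husfeldt, P. Kaski and M. Koivisto (2012). The traveling salesman problem in bounded degree graphs. *ACM Transactions on Algorithms* 8.

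Boodaghians, S. and A. Vetta (2015). Testing consumer rationality using perfect graphs and oriented discs. arXiv:1507.07581.

Chang, H., K. Saito and M. Zhu (2026a). Random utility models in the consumption-budget setting: Vertex and network-flow characterizations. arXiv:2611.17692.

Chang, H., K. Saito and M. Zhu (2026b). Alternative computational formulations for testing discrete-choice random utility models: Half-space and network-flow formulations. arXiv:2611.19177.

Clarkson, K. and P. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Cygan, M., M. Pilipczuk, M. Pilipczuk and J. O. Wojtaszczyk (2014). Scheduling partially ordered jobs faster than $2^n$. *Algorithmica* 68.

Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology* 48.

Fiorini, S. and K. Pashkovich (2015). Uncapacitated flow-based extended formulations. *Mathematical Programming* 153. Lemma numbers refer to arXiv:1306.3119.

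Hoderlein, S. and J. Stoye (2015). Testing stochastic rationality and predicting stochastic demand: The case of two goods. *Economic Theory Bulletin* 3.

Jerrum, M. and M. Snir (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.

Kitamura, Y. and J. Stoye (2018). Nonparametric analysis of random utility models. *Econometrica* 86.

Koida, N. and K. Shirai (2024). A dual approach to nonparametric characterization for random utility models. arXiv:2403.04328.

Lipton, R. and R. Tarjan (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics* 36.

Marx, D. and M. Pilipczuk (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *European Symposium on Algorithms*.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

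Razgon, I. (2016). On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica* 75.

Rose, H. (1958). Consistency of preference: The two-commodity case. *Review of Economic Studies* 25.
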